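# A Short Proof of the Restricted Isometry Property for Gradient-Enhanced Sampling of Trigonometric Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zhou proved that the column-normalized matrix of function values and directional derivatives of a trigonometric system, sampled at sufficiently many independent uniform points, has the restricted isometry property with high probability. We give a short proof of this theorem, with smaller constants, whose only cited ingredient is Hoeffding's inequality. The proof averages one union bound and uses a scalar lemma on estimating the squared mean of a bounded random variable. It needs no symmetrization, entropy integral, covering numbers or level sets, and it removes a logarithmic factor from the sampling condition. We also give a direct proof of the coherence theorem of Xu and Zhou for admissible directions.

**AMS subject classifications:** 65D15, 42A15, 60E15

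**Key words:** Gradient-enhanced $\ell_1$ minimization, restricted isometry property, mutual coherence, Maurey's empirical method.

## 1 Introduction

Compressed sensing recovers a sparse expansion from few linear measurements. In applications such as uncertainty quantification and Hermite interpolation, some of these measurements are derivatives. Xu and Zhou [19] analyzed this situation for trigonometric polynomials and proved two theorems. One is an elementary coherence estimate. The other is a restricted isometry estimate, whose proof rests on a deep lemma of Rudelson and Vershynin. Our main purpose is to give an elementary proof of the second theorem. We prove the first as well.

### 1.1 Compressed sensing

Let $A\in\mathbb C^{N\times M}$ have nonzero columns $A_1,\dots,A_M$. Its coherence and its restricted isometry constant of order $s\ge1$ are

$$
\mu(A)=\max_{a\ne b}\frac{|\langle A_a,A_b\rangle|}{\|A_a\|_2\|A_b\|_2},\qquad
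\delta_s(A)=\max_{\|x\|_2=1,\ \|x\|_0\le s}\big|\|Ax\|_2^2-1\big|,
$$

where $\|x\|_0$ counts nonzero entries. A bound $\delta_s\le\delta$ is called the restricted isometry property (RIP). If either quantity is small enough, $\ell_1$ minimization recovers every $s$-sparse vector. For example, $\delta_s<1/3$ suffices [6].

### 1.2 The recovery of sparse trigonometric polynomials

Let $\Gamma\subset\mathbb Z^d$ have $M$ elements, and let $f(\mathbf z)=\sum_{\mathbf k\in\Gamma}c_{\mathbf k}e^{i\mathbf k\cdot\mathbf z}$ have at most $s$ nonzero coefficients. Write $D_{\mathbf v}$ for the derivative along $\mathbf v\in\mathbb R^d$. For points $\mathbf z_1,\dots,\mathbf z_N\in[-\pi,\pi)^d$, the paper [19] considers two recovery problems.

- **Problem 1.** The data are $f,D_{\mathbf v_1}f,\dots,D_{\mathbf v_\nu}f$ at every point $\mathbf z_j$.
- **Problem 2.** The data are $D_{\mathbf v_j}^{\tau_j}f(\mathbf z_j)$, $1\le j\le N$, for prescribed directions $\mathbf v_j$ and integers $\tau_j\ge0$.

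### 1.3 Our contribution

We prove the RIP theorem for Problem 2 with independent uniform points [19, Theorem 3.1] in its full range of parameters. We obtain the constants $C_0=40$ and $\beta=6$, where the proof in [19] gives $C_0\approx349$ and $\beta=6.028$. The argument has three steps.

1. We write the squared mean of a bounded random variable as the expectation of a telescoping sum. The term with index $\ell=2,4,8,\dots$ uses only $\ell$ samples.
2. A union bound controls these terms, summed over the rows of the matrix, for all words of $\ell$ signed coordinate vectors.
3. A rescaled sparse vector is the mean of a random signed coordinate vector. Averaging the inequalities of step 2 therefore gives the RIP.

No approximation of the sparse vector is ever selected. The telescoping sum is exactly unbiased, so it stops after about $\log_2 s$ terms whatever accuracy $\delta$ is required. The proof also gives a weaker sufficient condition on $N$ than that of [19] (Corollary 3.1).

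### 1.4 Related work

The RIP of random Fourier matrices goes back to Candès and Tao [7]. The proof in [19] follows Rudelson and Vershynin [17] and Rauhut [16]. Written out in full, it consists of symmetrization, a moment form of Dudley's inequality, two covering estimates (Maurey's and a volumetric one), and a passage from moments to tails. Cheraghchi, Guruswami and Velingker [8] sharpened this method. Dirksen [9] shortened it, and his Theorem 4.2 implies the theorem of [19] up to constants. His proof uses symmetrization, generic chaining and the entropy bound of [17].

The closest elementary argument is that of Haviv and Regev [12], in the line of Bourgain [3]. It also avoids symmetrization and Dudley's inequality. It selects Maurey approximations at all scales, divides the rows into level sets, and discards exceptional rows. Its simpler version has a factor $\delta^{-4}$. A doubly indexed refinement needs on the order of $\delta^{-2}\log^2(1/\delta)\,s\log^2(s/\delta)\log M$ rows, and Brugiapaglia, Dirksen, Jung and Rauhut [4] removed the factor $\log^2(1/\delta)$. These bounds concern identically distributed rows, and they do not give the bound of [19] as $\delta\to0$.

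Recently, Burstein, Iosevich and Krause [5] used entropic descent to show that on the order of $s\log(2s)\log(2eM/s)$ rows of a flat unitary matrix suffice for fixed $\delta$. In that setting their count is better than ours. Their explicit bound has a factor $\delta^{-5}$, and they remark that it can be reduced to $\delta^{-2}\log(2/\delta)$.

Several of our ingredients are borrowed. Sampling coordinate vectors is Maurey's empirical method [15]. Averaging a union bound over such samples appears in the margin bounds of Schapire, Freund, Bartlett and Lee [18]. Our dyadic sum is an averaged form of chaining, in the spirit of Audibert and Bousquet [1] and of multilevel Monte Carlo [11]. Lemma 3.1 is a variant of an inequality of Bercu and Touati [2], and soft thresholding is standard in statistics [10]. To our knowledge, the new point is the reduction of the RIP to the scalar Lemma 3.2.

For Problem 1, an earlier coherence comparison for Hermite polynomials is due to Peng, Hampton and Doostan [14]. Our proof uses the same two coordinates as [19], but replaces Ostrowski's inequality and its auxiliary vector by a projection.

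### 1.5 Organization

Section 2 treats coherence. Section 3, which is independent of it, contains the proof of the RIP theorem. Section 4 concludes.

## 2 Coherence analysis for Problem 1

Let $M\ge2$ and $\Phi=[e^{i\mathbf k\cdot\mathbf z_j}]_{j,\mathbf k}$. Form $\tilde\Phi$ by stacking $\Phi$ and the matrices $[D_{\mathbf v_b}e^{i\mathbf k\cdot\mathbf z_j}]_{j,\mathbf k}$, $1\le b\le\nu$. The matrix $V=(\mathbf v_1,\dots,\mathbf v_\nu)$ is called *admissible* if

$$
\Gamma_{\min}:=\min_{\mathbf k\ne\mathbf k'\in\Gamma}\|V^T(\mathbf k-\mathbf k')\|_\infty^2>0 .
$$

**Theorem 2.1** ([19, Theorem 2.1]). *If $V$ is admissible, then for arbitrary sampling points,*

$$
\mu(\tilde\Phi)\le\left(1-\frac{\Gamma_{\min}}{\max_{\mathbf k\in\Gamma}(1+\|V^T\mathbf k\|_\infty^2)\,\max_{\mathbf k\in\Gamma}(1+\|V^T\mathbf k\|_2^2)}\right)^{1/2}\mu(\Phi).
$$

*Proof.* Fix $\mathbf k\ne\mathbf k'$, and put $p=V^T\mathbf k$, $q=V^T\mathbf k'$. The corresponding columns of $\tilde\Phi$ are $(1,ip)\otimes\Phi_{\mathbf k}$ and $(1,iq)\otimes\Phi_{\mathbf k'}$. Their normalized inner product is that of $\Phi_{\mathbf k},\Phi_{\mathbf k'}$ times $\cos\theta$, where $\theta$ is the angle between $(1,p)$ and $(1,q)$. Choose $b$ with $|p_b-q_b|=\|p-q\|_\infty$. Deleting coordinates does not increase distances, so

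$$
(1+\|q\|_2^2)\sin^2\theta=\operatorname{dist}\big((1,q),\mathbb R(1,p)\big)^2
\ge\operatorname{dist}\big((1,q_b),\mathbb R(1,p_b)\big)^2
=\frac{(p_b-q_b)^2}{1+p_b^2}.
$$

The right side is at least $\Gamma_{\min}/(1+\|p\|_\infty^2)$, which gives the required bound on $|\cos\theta|$. $\square$

## 3 RIP analysis for Problem 2

Put $a_{j\mathbf k}=(i\langle\mathbf v_j,\mathbf k\rangle)^{\tau_j}$, with $0^0=1$. As in [19], assume that for each $\mathbf k\in\Gamma$ some $a_{j\mathbf k}$ is nonzero. The column-normalized measurement matrix is

$$
\tilde\Psi_{j\mathbf k}=\frac{a_{j\mathbf k}\,e^{i\mathbf k\cdot\mathbf z_j}}{\big(\sum_{j'=1}^N|a_{j'\mathbf k}|^2\big)^{1/2}} .
$$

Set

$$
Z_{\mathbf k}=\{j:a_{j\mathbf k}=0\},\qquad
\kappa=\max_{\mathbf k\in\Gamma}\#Z_{\mathbf k},\qquad
R_0=\max_{\mathbf k\in\Gamma}\frac{\max_{j\notin Z_{\mathbf k}}|a_{j\mathbf k}|}{\min_{j\notin Z_{\mathbf k}}|a_{j\mathbf k}|}.
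$$

The maximum over $\mathbf k$ in $R_0$ is implicit in [19].

**Theorem 3.1** ([19, Theorem 3.1]). *Let $\mathbf z_1,\dots,\mathbf z_N$ be independent and uniform on $[-\pi,\pi)^d$. Let $0<\delta\le1/2$ and $0<\epsilon<1$. If*

$$
N\ge2\,\frac{(C_0R_0)^2}{\delta^2}\,s\,\ln^2(100s)\,\ln(4M)\,\ln(10N)\,\ln\frac\beta\epsilon+\kappa \tag{3.1}
$$

*with $C_0=40$ and $\beta=6$, then $\mathbb P(\delta_s(\tilde\Psi)\le\delta)\ge1-\epsilon$.*

The next statement isolates the properties of $\tilde\Psi$ that we use.

**Theorem 3.2.** *Let $A\in\mathbb C^{N\times M}$ have independent rows and entries of modulus at most $1$. Suppose that, for a real number $n>0$, every column has squared norm $n$ and $\mathbb EA^*A=n\,\mathrm{Id}$. If $0<\delta,\epsilon<1$ and*

$$
n\ge12000\,\delta^{-2}\,s\,\ln(4s)\,\ln\frac{4sN}{n}\,\ln\frac{8M}{\epsilon}, \tag{3.2}
$$

*then $\mathbb P(\delta_s(A/\sqrt n)\le\delta)\ge1-\epsilon$.*

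We first prove two lemmas about scalar random variables.

**Lemma 3.1.** *Let $\xi_1,\dots,\xi_N$ be independent bounded real random variables, and let $h>0$. With probability at least $1-2e^{-h}$,*

$$
\Big|\sum_j(\xi_j-\mathbb E\xi_j)\Big|\le\frac12\sum_j(\xi_j^2+\mathbb E\xi_j^2)+h .
$$

*Proof.* For real $v$ we have $e^{v-v^2/2}\le1+v+v^2/2$. Indeed, $\ln(1+v+v^2/2)-v+v^2/2$ vanishes at $0$, and its derivative $v(2+v+v^2)/(2+2v+v^2)$ has the sign of $v$. Hence

$$
\mathbb Ee^{\pm\xi_j-\xi_j^2/2}\le1\pm\mathbb E\xi_j+\tfrac12\mathbb E\xi_j^2\le e^{\pm\mathbb E\xi_j+\mathbb E\xi_j^2/2}.
$$

For each sign, multiply over $j$ and apply Markov's inequality. $\square$

Hoeffding's inequality [13] says that the average of $\ell$ independent variables in $[-1,1]$ differs from its expectation by more than $v>0$ with probability at most $2e^{-\ell v^2/2}$. Applied to real and imaginary parts, it shows that the average $y$ of $\ell$ independent variables in the closed unit disc satisfies

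$$
\mathbb P\big(|y-\mathbb Ey|^2>L/\ell\big)\le4e^{-L/4}\qquad(L>0). \tag{3.3}
$$

From now on, $\ell$ ranges over powers of two.

**Lemma 3.2.** *Let $m=2^r$ with an integer $r\ge1$, and let $L\ge4r$. There are continuous functions $\Delta_\ell:\mathbb C^\ell\to\mathbb R$, $\ell=2,4,\dots,m$, with the following property. Whenever $Y_1,\dots,Y_m$ are i.i.d. with $|Y_1|\le1$, $\mathbb EY_1=t$ and $\mathbb E|Y_1|^2=\sigma^2$, the variables $\Delta_\ell=\Delta_\ell(Y_1,\dots,Y_\ell)$ satisfy*

$$
\sum_\ell\mathbb E\Delta_\ell=|t|^2,\qquad
\sum_\ell\frac\ell2\,\mathbb E\Delta_\ell^2\le33L|t|^2+\frac{12\sigma^2}{m}+12me^{-L/4}.
$$

*Proof.* Let $y_\ell$ be the average of the first $\ell$ variables, and $y'$ the average of the last $m/2$. With $v_+=\max(v,0)$, define

$$
g_\ell=\big(|y_\ell|^2-L/\ell\big)_+\quad(1\le\ell<m),\qquad
g_m=\operatorname{Re}\big(y_{m/2}\overline{y'}\big),\qquad
\Delta_\ell=g_\ell-g_{\ell/2}.
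$$

Since $g_1=0$ and $\mathbb Eg_m=|t|^2$, the first assertion holds.

Put $\gamma_\ell=\mathbb E(g_\ell-|t|^2)^2$. The two halves of the sample are independent, so

$$
m\gamma_m\le m\big[(|t|^2+2\sigma^2/m)^2-|t|^4\big]\le4|t|^2+4\sigma^2/m. \tag{3.4}
$$

For $\ell<m$, put $\rho=|y_\ell-t|$. Then $\mathbb E\rho^2\le1/\ell$ and $-2|t|\rho\le|y_\ell|^2-|t|^2\le2|t|\rho+\rho^2$. On the event $\rho^2\le L/\ell$, this gives

$$
-2|t|\rho-\min(|t|^2,L/\ell)\le g_\ell-|t|^2\le2|t|\rho .
$$

Off this event we use that $g_\ell$ and $|t|^2$ both lie in $[0,1]$. By (3.3),

$$
\ell\gamma_\ell\le8|t|^2+2\min\big(\ell|t|^4,L^2/\ell\big)+4\ell e^{-L/4}. \tag{3.5}
$$

The minima sum to at most $4L|t|^2$. This is trivial for $t=0$, and otherwise follows by splitting into two geometric series at $\ell=L/|t|^2$. Adding (3.4) and the $r$ inequalities (3.5), and using $8r+4\le3L$, we obtain

$$
\sum_{1\le\ell\le m}\ell\gamma_\ell\le11L|t|^2+4\sigma^2/m+4me^{-L/4}.
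$$

Finally, $\frac\ell2\mathbb E\Delta_\ell^2\le\ell\gamma_\ell+\ell\gamma_{\ell/2}$, so the second sum in the lemma is at most three times this one. $\square$

*Proof of Theorem 3.2.* Let $X_1,\dots,X_N$ be the rows of $A$, and note that $n\le N$. Choose $m=2^r$ with $2s\le m<4s$, and set

$$
L=8\ln\frac{4sN}{n},\qquad H=\ln\frac{8M}{\epsilon},\qquad\eta=\frac{\delta}{200L}.
$$

Then $L\ge8\ln m\ge4r$, so Lemma 3.2 applies. Let $\Omega=\{\pm e_b,\pm ie_b:1\le b\le M\}$, where the $e_b$ are the coordinate vectors. For a word $w=(w_1,\dots,w_m)\in\Omega^m$, put

$$
\Delta_{j,\ell}(w)=\Delta_\ell(X_jw_1,\dots,X_jw_\ell).
$$

*The union bound.* Apply Lemma 3.1 with $\xi_j=\eta\ell\,\Delta_{j,\ell}(w)$ and $h=\ell H$. Only the first $\ell$ letters of $w$ matter, so the total failure probability over all $\ell$ and $w$ is at most

$$
\sum_{\ell\ge2}2(4M)^\ell e^{-\ell H}=2\sum_{\ell\ge2}(\epsilon/2)^\ell\le\epsilon .
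$$

Thus, on an event $G$ of probability at least $1-\epsilon$, for all $w\in\Omega^m$ and $\ell=2,4,\dots,m$,

$$
\Big|\sum_j\big(\Delta_{j,\ell}(w)-\mathbb E\Delta_{j,\ell}(w)\big)\Big|
\le\eta\sum_j\frac\ell2\big(\Delta_{j,\ell}(w)^2+\mathbb E\Delta_{j,\ell}(w)^2\big)+\frac H\eta. \tag{3.6}
$$

Here and below, $\mathbb E$ is the expectation over $A$.

*The average.* Let $x$ be any $s$-sparse unit vector, and put

$$
u=\frac{x}{\sqrt{2s}},\qquad Q=\|Au\|_2^2,\qquad \bar Q=\mathbb EQ=\frac n{2s}.
$$

By Cauchy–Schwarz, $\sum_b(|\operatorname{Re}u_b|+|\operatorname{Im}u_b|)\le1$. Hence $u$ is the mean of a probability distribution on $\Omega$. Draw the letters of $w$ independently from this distribution. The resulting expectation $\mathbb E_w$ is a finite sum with weights depending only on $x$, so it commutes with $\mathbb E$.

For any fixed $A$, the variables $X_jw_1,\dots,X_jw_m$ are i.i.d. in the closed unit disc, with mean $X_ju$. The column normalization gives $\sum_j\mathbb E_w|X_jw_1|^2=n$. Summing Lemma 3.2 over $j$ therefore yields

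$$
\mathbb E_w\sum_{j,\ell}\Delta_{j,\ell}(w)=Q,\qquad
\mathbb E_w\sum_{j,\ell}\frac\ell2\Delta_{j,\ell}(w)^2\le33LQ+18\bar Q. \tag{3.7}
$$

For the last term we used

$$
\frac nm\le\bar Q,\qquad mNe^{-L/4}=\frac{mn}{4sN}\cdot\frac n{4s}\le\frac{\bar Q}2 .
$$

Now sum (3.6) over the $r$ values of $\ell$ and apply $\mathbb E_w$. By the triangle inequality, (3.7), and the expectation of (3.7) over $A$, we have on $G$

$$
|Q-\bar Q|\le\eta\big(33L(Q+\bar Q)+36\bar Q\big)+\frac{rH}{\eta}.
$$

Put $D=|Q/\bar Q-1|=\big|\|Ax\|_2^2/n-1\big|$. Divide by $\bar Q$, and use $L\ge4$, $r\le\frac32\ln(4s)$ and (3.2):

$$
D\le\frac{\delta}{200}(33D+75)+\frac{400\,srLH}{\delta n}\le0.165\,D+0.375\,\delta+0.4\,\delta .
$$

Hence $D\le\delta$. Since $G$ does not depend on $x$, the theorem follows. $\square$

*Proof of Theorem 3.1.* Put $n=(N-\kappa)/R_0^2$ and $A=\sqrt n\,\tilde\Psi$. The rows of $A$ are independent, and its columns have squared norm $n$. Orthogonality of the exponentials gives $\mathbb EA^*A=n\,\mathrm{Id}$. Each column of $\tilde\Psi$ is a unit vector with at least $N-\kappa$ nonzero entries, whose moduli differ by a factor of at most $R_0$. Thus $|\tilde\Psi_{j\mathbf k}|\le R_0/\sqrt{N-\kappa}$, that is, $|A_{j\mathbf k}|\le1$.

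Condition (3.1) reads

$$
n\ge3200\,\delta^{-2}s\ln^2(100s)\ln(4M)\ln(10N)\ln(6/\epsilon).
$$

In particular $n\ge4s$. Condition (3.2) now follows from

$$
12000\ln(4s)\le3200\ln^2(100s),\qquad
\ln\frac{4sN}n\le\ln(10N),\qquad
\ln\frac{8M}\epsilon\le\ln(4M)\Big(1+\ln\frac2\epsilon\Big)\le\ln(4M)\ln\frac6\epsilon .
$$

Theorem 3.2 gives the conclusion. $\square$

Applying Theorem 3.2 directly to the same matrix $A$ gives a sharper statement.

**Corollary 3.1.** *Theorem 3.1 remains true if (3.1) is replaced by*

$$
N\ge12000\,\frac{R_0^2}{\delta^2}\,s\,\ln(4s)\,\ln\frac{4sR_0^2N}{N-\kappa}\,\ln\frac{8M}\epsilon+\kappa .
$$

*In particular, if all $\tau_j=0$, then $N\ge12000\,\delta^{-2}s\ln^2(4s)\ln(8M/\epsilon)$ suffices.*

**Remark 3.1.** The assumption on the column norms in Theorem 3.2 can be dropped if $\ln(4s)$ in (3.2) is replaced by $\ln(4sN/n)$. Choose $m=2^r$ with $2sN/n\le m<4sN/n$, and use $\sum_j\mathbb E_w|X_jw_1|^2\le N\le m\bar Q$ to obtain (3.7). The rest of the proof is unchanged, with $r\le\frac32\ln(4sN/n)$. For an orthonormal system of $M$ functions bounded by $K$, sampled independently from its orthogonality probability measure, take $n=N/K^2$. The sufficient condition becomes $N\ge12000\,K^2\delta^{-2}s\ln^2(4sK^2)\ln(8M/\epsilon)$.

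## 4 Conclusion

The RIP theorem of Xu and Zhou follows from two scalar lemmas, one union bound and one average. Two questions are not settled here.

- Can the averaging argument be refined to reach the single sparsity logarithm of [5] while keeping the factor $\delta^{-2}$?
- In Problem 1, do the derivative rows also decrease the restricted isometry constant for uniform random points, as conjectured in [19]?
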